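# Limits of Cooperation in Partial Diffusion Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial diffusion Kalman filter (PDKF), every node runs its own Kalman filter and averages $L$ of the $M$ entries of its estimate with its neighbors. We determine how much this cooperation can gain when the state noise is isotropic and the transition matrix $F$ is a stable contraction. For equal sensors, with any observation matrix, the mean-square deviation (MSD) of the predicted state improves by at most the factor $2/(1+\sqrt{1-\|F\|^2})\le 2$. This holds for every dimension, network size, topology, $L$ and data-independent selection rule. The filtered MSD obeys a companion bound. Both bounds are sharp, and they fail if either isotropy or contractivity is dropped. For unequal sensors we treat the small-step regime, with primitive weights and a common sequential or stochastic selection. The gain over one node holding the average information is then at most $2\sqrt M$, and we construct networks whose gain approaches $1+\sqrt{M-1}$.

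## I. Introduction

A network of $N$ nodes tracks the state of a linear system, and each node talks only to its neighbors. Communication is costly, so it is natural to ask how much accuracy it can buy.

In the diffusion Kalman filter of Cattivelli and Sayed [2], neighbors exchange both measurements and estimates. Vahidpour, Rastegarnia, Khalili, Bazzi and Sanei [1] removed the exchange of measurements and, following Arablouei et al. [3], sent only $L$ entries of each estimate. They gave a steady-state MSD expression for the resulting PDKF and reported that small $L$ loses little. Their expression involves a matrix inverse of order $M^2N^2$. It does not show how far better weights, better selection rules or more nodes could lower the error.

The obstacle to such improvement is known in scalar form. Widrow et al. [4] split tracking error into a lag part and a noise part, which are equal at the best step size. Carli et al. [5] analyzed equal sensors that track a scalar random walk and average their estimates. In that model averaging leaves the lag part unchanged, and they optimized the filter gain jointly with the weights. Network-aware gains are also used in [6], [7]. The norm of $F$ governs the stability results of [8]. We know of no earlier dimension-free bound on the gain of diffusion for general observation matrices, and of no sharp-order bound for unequal sensors.

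In this paper we prove such bounds. A node may observe very few directions, and its Riccati solution need not commute with $F$, so the problem does not split into scalar ones. For state noise covariance $qI$ and stable $F$ with $\|F\|\le r\le1$, the contributions are as follows.

1. For equal sensors, the predicted MSD improves by at most $2/(1+\sqrt{1-r^2})$. The filtered MSD improves by at most $2+Mq/\mathrm{MSD}_0$, where $\mathrm{MSD}_0$ is its noncooperative value (Theorem 1).
2. If $F$ is a multiple of an orthogonal matrix and all nodes select the same entries, these bounds extend to arbitrary sensors, compared with one isotropic sensor that dominates them (Theorem 2).
3. In the small-step regime, with primitive weights and a common sequential or stochastic selection, arbitrary sensors gain at most $2\sqrt M$ over their average (Theorem 3).
4. The bounds in item 1 are sharp, and the order $\sqrt M$ in item 3 is attained. Without contractivity, or without isotropy, there is no dimension-free bound even for equal sensors (Theorem 4).

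None of the lower bounds assumes that the network recursion is stable.

Section II describes the algorithm. Section III derives the bounds, Section IV gives the matching examples, and Section V concludes.

*Notation:* All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Inequalities between symmetric matrices refer to the semidefinite order. A matrix is stable if its eigenvalues lie in the open unit disk, and Hurwitz if they lie in the open left half-plane.

## II. Algorithm Description

### A. Local Kalman Filter

The state $x_i\in\mathbb R^M$ and the measurement of node $k$ obey
$$x_{i+1}=Fx_i+w_i,\qquad y_{k,i}=H_kx_i+v_{k,i}.$$
Here $w_i$ is the term $Gn_i$ of [1].

**Assumption 1.** The matrix $F$ is stable. The vectors $x_0$, $w_i$, $v_{k,i}$ are zero-mean and mutually uncorrelated, with covariances $\Pi_0$, $Q$ and $R_k>0$. Entry selections are independent of these vectors.

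The *information matrix* of node $k$ is $S_k=H_k^TR_k^{-1}H_k$. For information $S$, the predicted and filtered covariances of the Kalman filter converge to the unique positive semidefinite solution of
$$P^-=FPF^T+Q,\qquad P=P^-(I+SP^-)^{-1}. \tag{1}$$
The matrix $A=F(I-PS)$ is stable, and $P^-$ and $P$ decrease as $S$ increases. For these and other standard Riccati facts see [12]. The noncooperative errors are
$$\mathrm{MSD}_0^-(S)=\operatorname{tr}P^-(S),\qquad \mathrm{MSD}_0(S)=\operatorname{tr}P(S).$$

### B. PDKF Algorithm

Node $k$ computes the gain $K_{k,i}=P_{k,i|i}H_k^TR_k^{-1}$ of its own Kalman filter. Starting from $\hat x_{k,0|-1}=0$ and $P_{k,0|-1}=\Pi_0$, it iterates
$$\begin{aligned}
\psi_{k,i}&=\hat x_{k,i|i-1}+K_{k,i}(y_{k,i}-H_k\hat x_{k,i|i-1}),\\
\hat x_{k,i|i}&=\psi_{k,i}+\sum_{l}c_{lk}T_{l,i}(\psi_{l,i}-\psi_{k,i}),\\
\hat x_{k,i+1|i}&=F\hat x_{k,i|i}.
\end{aligned}\tag{2}$$
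The matrix $C=[c_{lk}]$ is nonnegative, its columns sum to one, and it is supported on the network. We fix a probability vector $\pi$ with $C\pi=\pi$. For doubly stochastic $C$ we take $\pi$ uniform.

### C. Entry Selection Method

Each $T_{l,i}$ is a diagonal zero-one matrix with at most $L$ ones. The selection is *common* if $T_{l,i}=T_i$ for all $l$. The two schemes of [1] partition the entries into $\Omega=\lceil M/L\rceil$ blocks. The *sequential* scheme visits the blocks cyclically. The *stochastic* scheme draws a block uniformly and independently at each step.

## III. Performance Analysis

### A. Network Update Equation

Let $\tilde x_{k,i|j}=x_i-\hat x_{k,i|j}$ and $\tilde\psi_{k,i}=x_i-\psi_{k,i}$. We study
$$\mathrm{MSD}=\limsup_{i\to\infty}\sum_k\pi_k\,\mathbb E\|\tilde x_{k,i|i}\|^2$$
and the quantity $\mathrm{MSD}^-$ defined in the same way from $\tilde x_{k,i|i-1}$. From (2),
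$$\tilde\psi_{k,i}=(I-P_{k,i|i}S_k)(F\tilde x_{k,i-1|i-1}+w_{i-1})-K_{k,i}v_{k,i}. \tag{3}$$
The combination step fixes any vector that is the same at all nodes. Under a common selection it also preserves the $\pi$-average:
$$\sum_k\pi_k\tilde x_{k,i|i}=\sum_k\pi_k\tilde\psi_{k,i}. \tag{4}$$

Suppose that $S_k=S$ for all $k$. Conditionally on the selections, split each error into its response to $x_0,w_0,w_1,\dots$ and its response to the measurement noises. The two parts are uncorrelated. By (3) and induction, the first part is the same at every node, so the combination step never changes it. Its predicted and filtered covariances converge to
$$X^-=AX^-A^T+Q,\qquad X=(I-PS)X^-(I-PS)^T. \tag{5}$$
Hence, at every node,
$$\liminf_i\mathbb E\|\tilde x_{k,i|i-1}\|^2\ge\operatorname{tr}X^-,\qquad \liminf_i\mathbb E\|\tilde x_{k,i|i}\|^2\ge\operatorname{tr}X. \tag{6}$$

For identical sensors, $c_{lk}=1/N$ and $L=M$, the measurement noises are simply averaged. Then
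$$\mathrm{MSD}=\operatorname{tr}X+\tfrac1N\operatorname{tr}(P-X), \tag{7}$$
and likewise for $\mathrm{MSD}^-$. So the floors in (6) cannot be raised uniformly in $N$.

### B. Assumptions

**Assumption 2.** $Q=qI$ with $q>0$, and $\|F\|\le r$ for some $0<r\le1$.

This covers, for instance, stable diffusions, damped oscillator banks and dissipative transport, all driven by isotropic noise. It places no restriction on the sensors. It excludes the constant-velocity model simulated in [1], whose transition matrix is neither stable nor contractive.

### C. Equal Sensors

Let Assumptions 1 and 2 hold, and rescale the state so that $q=1$. We bound the traces in (6) from below. All matrices involved depend continuously on the stable matrix $F$. By raising its zero singular values slightly, we may therefore assume that $F$ is invertible.

We use the following rearrangement inequality [11, Ch. 9]. If symmetric matrices $\Xi$ and $Z$ have eigenvalues $\xi_1\ge\dots\ge\xi_M$ and $z_1\le\dots\le z_M$, then
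$$\operatorname{tr}(\Xi Z)\ge\sum_j\xi_jz_j. \tag{8}$$

*Step 1: Eliminating the sensor.* Put $W=(P^-)^{-1}$ and $Z=WX^-W$. Since $I-PS=PW$,
$$X^-=P^-ZP^-,\qquad X=PZP. \tag{9}$$
Equation (1) gives $FP=(P^--I)F^{-T}$. Substituting this in (5) yields
$$Z=DVD+W^2,\qquad D=\frac{I-W}{r},\qquad V=r^2F^{-T}ZF^{-1}. \tag{10}$$
Let $z_1\le\dots\le z_M$ be the eigenvalues of $Z$. The singular values of $rF^{-1}$ are at least one. By the min–max principle, the $j$th smallest eigenvalue of $V$ is therefore at least $z_j$.

Let $\lambda_1\ge\dots\ge\lambda_M\ge1$ and $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $P^-$ and $P$. By (1),
$$\lambda_j-1\le r^2\mu_j\le r^2\lambda_j. \tag{11}$$
Define
$$d_j=\frac{\lambda_j-1}{r\lambda_j},\qquad b_j=1-d_j^2,\qquad \zeta_j=\frac1{\lambda_j^2b_j}=\frac1{\lambda_j^2-(\lambda_j-1)^2/r^2}.$$
The $d_j$ are the eigenvalues of $D$. They are nonincreasing, and (11) places them in $[0,1)$. So the $b_j$ are positive and nondecreasing. The $\zeta_j$ are also nondecreasing, because $\lambda^2-(\lambda-1)^2/r^2$ is nondecreasing on the interval where $\lambda-1\le r^2\lambda$.

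*Step 2: A weighted majorization.* We claim that
$$\sum_{j\le m}b_jz_j\ge\sum_{j\le m}b_j\zeta_j,\qquad m=1,\dots,M. \tag{12}$$
Put $B=I-D^2$ and $Z_0=W^2B^{-1}$, whose eigenvalues are the $\zeta_j$. Then (10) reads
$$Z=DVD+B^{1/2}Z_0B^{1/2}.$$
Let $\phi(t)=\min(t,\zeta_m)$, which is concave and nondecreasing. We use the argument behind Jensen's trace inequality [10].

Take a unit eigenvector $u$ of $Z$. The spectral measure of $V$ at $Du$ and that of $Z_0$ at $B^{1/2}u$ have total mass one. Their sum has mean $u^TZu$. Therefore
$$\phi(u^TZu)\ge u^TD\phi(V)Du+u^TB\phi(Z_0)u.$$
Summing over an orthonormal eigenbasis and applying (8) to $D^2$ and $\phi(V)$ gives
$$\sum_j\phi(z_j)\ge\sum_jd_j^2\phi(z_j)+\sum_jb_j\phi(\zeta_j).$$
That is, $\sum_jb_j\phi(z_j)\ge\sum_jb_j\phi(\zeta_j)$.

On the left, use $\phi(z_j)\le z_j$ for $j\le m$ and $\phi(z_j)\le\zeta_m$ for $j>m$. On the right, $\phi(\zeta_j)$ equals $\zeta_j$ for $j\le m$ and $\zeta_m$ for $j>m$. The terms with $j>m$ cancel, which proves (12).

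*Step 3: The traces.* Let $\Xi\ge0$ have nonincreasing eigenvalues $\xi_j$. The ratios $\xi_j/b_j$ are nonnegative and nonincreasing. So (8), (12) and summation by parts give
$$\operatorname{tr}(\Xi Z)\ge\sum_j\xi_j\zeta_j.$$
Choosing $\Xi=(P^-)^2$ and $\Xi=P^2$, and using (9), we get
$$\operatorname{tr}X^-\ge\sum_j\frac1{b_j},\qquad \operatorname{tr}X\ge\sum_j\mu_j^2\zeta_j. \tag{13}$$

Put $\gamma(r)=2/(1+\sqrt{1-r^2})$. Direct expansion shows that
$$\gamma(r)-\lambda_jb_j=\frac{(\lambda_j\sqrt{1-r^2}-1)^2}{r^2\lambda_j}\ge0. \tag{14}$$
Hence $\operatorname{tr}X^-\ge\operatorname{tr}P^-/\gamma(r)$.

Next, $r\le1$ and (11) give $\zeta_j\ge1/(2\lambda_j-1)\ge1/(2\mu_j+1)$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}X\ge\sum_j\frac{\mu_j^2}{2\mu_j+1}\ge\frac{(\operatorname{tr}P)^2}{2\operatorname{tr}P+M}.$$
Together with (6), and after restoring $q$, this proves the following.

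**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $S_k=S$ for all $k$. For every $N$, $C$, $L$ and selection rule, common or not,*
$$\mathrm{MSD}^-\ge\frac{1+\sqrt{1-r^2}}{2}\,\mathrm{MSD}_0^-(S),\qquad \mathrm{MSD}\ge\frac{\mathrm{MSD}_0(S)}{2+Mq/\mathrm{MSD}_0(S)}. \tag{15}$$
*The same bounds hold for the lower limits of the errors at each individual node.*

We also need one consequence for a single filter. Differentiating (1) shows that the derivative of $P^-(tS)$ at $t=1$ is $-Y$, where
$$Y=AYA^T+FPSPF^T.$$
Since $P^-=AP^-A^T+FPSPF^T+Q$, we have $Y=P^--X^-$. Thus $\operatorname{tr}Y\le\frac12\operatorname{tr}P^-$. Applying this at every multiple of $S$ and integrating gives
$$\operatorname{tr}P^-(tS)\ge t^{-1/2}\operatorname{tr}P^-(S),\qquad t\ge1. \tag{16}$$

**Remark 1.** The proof of (6) allows the measurement noises to be correlated across nodes. Theorem 1 therefore also bounds the diffusion step of [2] whenever all neighborhoods have the same total information $S$.

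### D. Unequal Sensors with Bounded Precision

Let Assumption 1 hold with $Q=I$ and $F=rU$, where $U$ is orthogonal and $0<r<1$. Let the selection be common, and suppose only that $S_k\le\sigma^{-2}I$ for all $k$.

The reference sensor $S=\sigma^{-2}I$ has $P^-=\lambda I$, $P=\mu I$ and gain $\kappa=\lambda/(\lambda+\sigma^2)$. Put $\alpha=r(1-\kappa)$ and $\nu=1/(1-\alpha^2)$. Its floors (5) are $X^-=\nu I$ and $X=(1-\kappa)^2\nu I$.

We first bound the limiting gains $K_k$. We have $R_k\ge\sigma^2H_kH_k^T$, and by monotonicity $P_k^-\ge\lambda I$ and $P_k\ge\mu I$. Therefore
$$\begin{aligned}
(\lambda+\sigma^2)\|K_kH_k\|_F^2&\le\operatorname{tr}\big[K_k(R_k+H_kP_k^-H_k^T)K_k^T\big]=\operatorname{tr}(P_k^--P_k)\\
&=M-(1-r^2)\operatorname{tr}P_k\\
&\le M(\lambda-\mu)=M\kappa^2(\lambda+\sigma^2).
\end{aligned}$$
So $\|K_kH_k\|_F\le\kappa\sqrt M$. Set $\Gamma_{k,i}=(1-\alpha r)I+\alpha rK_{k,i}H_k$. The triangle inequality gives
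$$\limsup_i\|\Gamma_{k,i}\|_F\le\sqrt M(1-\alpha r+\alpha r\kappa)=\sqrt M/\nu. \tag{17}$$

Define an auxiliary process by $\theta_0=0$ and $\theta_{i+1}=\alpha U\theta_i+w_i$. Its covariance is at most $\nu I$. Let
$$f_i=\sum_k\pi_k\,\mathbb E\,\theta_i^T\tilde x_{k,i|i-1}.$$
By (3) and (4),
$$f_{i+1}=M+\alpha r\sum_k\pi_k\,\mathbb E\,\theta_i^T(I-K_{k,i}H_k)\tilde x_{k,i|i-1}.$$
Equivalently,
$$M=f_{i+1}-f_i+\sum_k\pi_k\,\mathbb E\,\theta_i^T\Gamma_{k,i}\tilde x_{k,i|i-1}.$$

If $\mathrm{MSD}^-$ is finite, then $f_i$ is bounded, so $\liminf(f_{i+1}-f_i)\le0$. The Cauchy–Schwarz inequality and (17) now give
$$M\le\sqrt{\nu}\cdot\frac{\sqrt M}{\nu}\cdot\sqrt{\mathrm{MSD}^-}.$$
Thus $\mathrm{MSD}^-\ge M\nu$, which also holds trivially when $\mathrm{MSD}^-$ is infinite. Since $\mathrm{MSD}^-=r^2\,\mathrm{MSD}+M$, we obtain $\mathrm{MSD}\ge M(1-\kappa)^2\nu$. These are the floors of the reference sensor, and Section III-C bounds them.

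**Theorem 2.** *Let Assumption 1 hold with $Q=qI$, $q>0$, and $F=rU$, where $U$ is orthogonal and $0<r<1$. If the selection is common and $S_k\le\sigma^{-2}I$ for all $k$, then (15) holds with $S=\sigma^{-2}I$, for every $N$, $C$ and $L$.*

### E. Unequal Sensors in the Small-Step Regime

We now compare the network with the average information $\bar S=\sum_k\pi_kS_k$. For uniform $\pi$, a fusion center has information $N\bar S$.

**Assumption 3.** $F=e^{hF_0}$ and $Q=h^2I$, where $F_0$ is Hurwitz and $F_0+F_0^T\le0$. The matrix $C$ is primitive. The selection is common, sequential or stochastic, with $L\ge1$. The network, the sensors and $F_0$ are fixed as $h\to0$.

Let $\mathsf P(S)>0$ be the stabilizing solution of
$$F_0\mathsf P+\mathsf PF_0^T+I-\mathsf PS\mathsf P=0. \tag{18}$$
Substitute $P^-=h\tilde P$ in (1) and divide by $h^2$. The result is smooth in $h$ and reduces to (18) at $h=0$, where its linearization is an invertible Lyapunov operator. By the implicit function theorem, both $P^-(S)$ and $P(S)$ equal $h\mathsf P(S)+O(h^2)$.

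Write $\mathsf P_k=\mathsf P(S_k)$, and define
$$\mathsf A=F_0-\sum_k\pi_k\mathsf P_kS_k,\qquad \mathsf D=\sum_k\pi_k^2\,\mathsf P_kS_k\mathsf P_k,$$
$$\Theta=\int_0^\infty\operatorname{tr}\big[e^{t\mathsf A}(I+\mathsf D)e^{t\mathsf A^T}\big]\,dt.$$
The value $\Theta$ is finite exactly when $\mathsf A$ is Hurwitz.

*Step 1: The first-order error.* We show that
$$\lim_{h\to0}\mathrm{MSD}/h=\Theta. \tag{19}$$
We use the familiar split into an average and deviations [9]. Put
$$e_i=\sum_k\pi_k\tilde x_{k,i|i},\qquad \delta_i=\operatorname{col}\{\tilde x_{k,i|i}-e_i\},\qquad |y|=(\mathbb E\|y\|^2)^{1/2}.$$
Below, $c$ denotes constants independent of $h$ and $i$.

From some time $i_0(h)$ on, $K_{k,i}=h\mathsf P_kH_k^TR_k^{-1}+O(h^2)$. Then (3) and (4) give
$$e_i=(I+h\mathsf A+O(h^2))e_{i-1}+O(h)\delta_{i-1}+\omega_i. \tag{20}$$
The coefficients are deterministic. The noise $\omega_i$ is uncorrelated with the past and has covariance $h^2(I+\mathsf D)+O(h^3)$.

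Suppose an entry is selected $m$ times in $n$ steps. The combination steps then act on it by $(C^T)^m$. By primitivity, this matrix shrinks vectors of zero $\pi$-mean geometrically in $m$. For sequential selection $m\ge\lfloor n/\Omega\rfloor$. For stochastic selection $m$ is binomial with parameters $n$ and $1/\Omega$, independently of earlier errors. In both cases there is a $\varrho<1$, independent of $h$, such that
$$|\delta_i|\le c\varrho^{\,i-i_0}|\delta_{i_0}|+ch\sum_{j=i_0+1}^{i}\varrho^{\,i-j}\big(|e_{j-1}|+|\delta_{j-1}|+1\big). \tag{21}$$

For the lower bound in (19), take a sequence $h\to0$ on which $\mathrm{MSD}/h$ is bounded. Since every $\pi_k$ is positive, (21) gives $\limsup_i|\delta_i|=O(h)$. Fix $t_0>0$ and iterate (20) for $\lfloor t_0/h\rfloor$ steps from a late starting time. The deviations contribute $O(h)$ in root mean square. The noises are uncorrelated with the starting value, and they contribute mean square
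$$h\int_0^{t_0}\operatorname{tr}\big[e^{t\mathsf A}(I+\mathsf D)e^{t\mathsf A^T}\big]dt+o(h).$$
Letting $h\to0$ and then $t_0\to\infty$ gives $\liminf\mathrm{MSD}/h\ge\Theta$.

For the upper bound, we may assume that $\mathsf A$ is Hurwitz. A quadratic Lyapunov function bounds the $n$-step transition matrices of (20) by $ce^{-hn/c}$. Up to terms from the initial data, (20) and (21) then give
$$\bar e\le c\sqrt h+c\bar\delta,\qquad \bar\delta\le ch(\bar e+\bar\delta+1),$$
where $\bar e$ and $\bar\delta$ are the running maxima of $|e_i|$ and $|\delta_i|$. For small $h$, both sequences are therefore bounded. The same inequalities then hold for the upper limits, with no initial terms, so $\limsup_i|\delta_i|=O(h)$. Hence $e_i$ differs by $O(h)$ from the noise response of (20), whose mean square is $h\Theta+o(h)$. This proves (19).

*Step 2: A gain budget.* Assume that $\mathsf A$ is Hurwitz, and set
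$$\mathsf H=\operatorname{col}\{\sqrt{\pi_k}R_k^{-1/2}H_k\},\qquad \mathsf K=\big[\sqrt{\pi_k}\,\mathsf P_kH_k^TR_k^{-1/2}\big]_{k=1}^N.$$
Then $\mathsf H^T\mathsf H=\bar S$ and $\mathsf A=F_0-\mathsf K\mathsf H$. Taking traces in (18),
$$\operatorname{tr}\mathsf K\mathsf K^T=M+\sum_k\pi_k\operatorname{tr}\big[(F_0+F_0^T)\mathsf P_k\big]\le M.$$
In particular, $\mathsf K\mathsf K^T\le MI$.

Use $\mathsf K$ as an observer gain for the sensor $\mathsf H$ with noise intensity $I/M$. That sensor has information $M\bar S$. By optimality of the Kalman–Bucy gain,
$$\mathsf P(M\bar S)\le\int_0^\infty e^{t\mathsf A}\Big(I+\frac{\mathsf K\mathsf K^T}{M}\Big)e^{t\mathsf A^T}dt\le2\int_0^\infty e^{t\mathsf A}e^{t\mathsf A^T}dt.$$
Thus $\operatorname{tr}\mathsf P(M\bar S)\le2\Theta$, which is trivial when $\Theta=\infty$.

Finally, $e^{hF_0}$ is a stable contraction. Letting $h\to0$ in (16) gives $\operatorname{tr}\mathsf P(\bar S)\le\sqrt M\operatorname{tr}\mathsf P(M\bar S)$. We have proved the following.

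**Theorem 3.** *Under Assumptions 1 and 3, for every $N$ and arbitrary sensors,*
$$\lim_{h\to0}\frac{\mathrm{MSD}_0(M\bar S)}{\mathrm{MSD}}\le2,\qquad \lim_{h\to0}\frac{\mathrm{MSD}_0(\bar S)}{\mathrm{MSD}}\le2\sqrt M.$$

In this regime, a network of any size improves by at most 3 dB on a fusion center with $M$ average sensors.

**Remark 2.** The ceiling comes from the locally tuned gains. Take identical sensors and a primitive, doubly stochastic $C$, and let each node compute its gain with $R/N$ in place of $R$. Step 1 applies with $\mathsf A=F_0-N\mathsf PS$ and $\mathsf D=N\mathsf PS\mathsf P$, where $\mathsf P=\mathsf P(NS)$. It gives $\Theta=\operatorname{tr}\mathsf P(NS)$, the centralized value, even for $L=1$. This rescaling is familiar from [6].

## IV. Examples

All examples use the complete graph with $c_{lk}=1/N$.

### A. Attaining the Bounds for Equal Sensors

Take $F=rI$ with $r<1$, together with $Q=H=I$, $R=\sigma^2I$ and $L=M$. Then (13) holds with equality. As $\sigma^2$ ranges over $(0,\infty)$, the eigenvalue $\lambda$ of $P^-$ covers $(1,1/(1-r^2))$. Choose $\lambda=1/\sqrt{1-r^2}$. By (14) and (7), the predicted gain tends to $\gamma(r)$ as $N\to\infty$.

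Alternatively, fix $P=\mu I$ and let $r\to1$. Then $X\to\frac{\mu^2}{2\mu+1}I$. So the second bound in (15) is sharp for every value of $\mathrm{MSD}_0/(Mq)$.

Now take any $L\ge1$, with common sequential or stochastic selection. The network average behaves as in (7). A selected entry has zero deviation from that average. An unselected entry gains variance at most $\kappa^2\sigma^2+o(1)$ per step, where $\kappa=\mu/\sigma^2$ is the limiting gain. Under either scheme, its limiting deviation variance is therefore at most $(\Omega-1)\kappa^2\sigma^2$. Hence
$$\frac{\mathrm{MSD}}{\mathrm{MSD}_0}\le\frac{\operatorname{tr}X}{\operatorname{tr}P}+\frac1N+(\Omega-1)\kappa.$$
Let $r\to1$, and then let $\sigma,N\to\infty$. The right side tends to $1/2$. So one entry per step already approaches 3 dB.

### B. Necessity of the Hypotheses

Let $E$ be the nilpotent shift that moves entry $j$ to entry $j+1$, and let $L=M$.

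*Norm above one.* Fix any $r>1$ and take $F=rE$, $Q=H=I$ and $R=\sigma^2I$. The matrices in (1) and (5) are diagonal. Their successive entries follow the scalar recursions with coefficient $r$, and so converge to the scalar fixed points as $j\to\infty$.

At the fixed point, $\lambda>r^2\lambda\sigma^2/(\lambda+\sigma^2)$, which gives $1-\kappa<r^{-2}$. The two noncooperative errors therefore exceed $(1-r^{-2})\sigma^2$, while the two floors stay below $r^2/(r^2-1)$. By (7), both gains become arbitrarily large when $\sigma$, then $M$, then $N$ are taken large.

*Anisotropic noise.* Take $F=E$, $H=R=I$ and $Q=\operatorname{diag}(1,0,\dots,0)$. After the update, entry $j$ is a unit-variance variable that has been measured $j$ times. Hence
$$P_{jj}=\frac1{j+1},\qquad X_{jj}=\frac1{(j+1)^2}.$$
By (7), the filtered gain exceeds $\ln\frac{M+2}{2}$ for large $N$. The predicted entries are $1/j$ and $1/j^2$, so the predicted gain is unbounded too.

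### C. Unequal Sensors Gain Order $\sqrt M$

Let $M=m+1\ge2$. Split the state as $(\xi,u)$, with $\xi\in\mathbb R$ and $u\in\mathbb R^m$. Choose distinct positive numbers $p_1,\dots,p_m$ and put
$$\Lambda=\operatorname{diag}(p_j),\qquad a=\Lambda^{-1}\mathbf 1,\qquad \hat a=a/\|a\|,\qquad s=\hat a^T\mathbf 1.$$
As all $p_j\to1$, we have $s\to\sqrt m$.

Let $J_0$ be the skew matrix with entries $(J_0)_{jk}=1/(p_k-p_j)$ for $j\ne k$. It satisfies the rank-one commutator identity familiar from Calogero–Moser theory [13]:
$$J_0\Lambda+\Lambda J_0^T+I-\mathbf 1\mathbf 1^T=0. \tag{22}$$
Set
$$F_0=\varepsilon J-\eta I,\qquad J=\begin{bmatrix}0&a^T\\-a&J_0\end{bmatrix}.$$
A fraction $\tau$ of the nodes have information $S_1=\operatorname{diag}(0,I)$. The others have information $S_2=\operatorname{diag}(g^2,0)$. We first compute with $\eta=0$.

*Local gains.* Consider either sensor, and order the coordinates so that its information is $\operatorname{diag}(\rho^2I,0)$. Partition $J$ accordingly, and seek a solution of (18) of the form
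$$\mathsf P=\begin{bmatrix}Y_1/\rho&Y_2^T/\rho\\Y_2/\rho&Y_3/\varepsilon\end{bmatrix}.$$
The three block equations are polynomial in $\varepsilon$. At $\varepsilon=0$ they read
$$Y_1^2=I,\qquad Y_2Y_1=Y_3J_{12}^T,\qquad J_{22}Y_3+Y_3J_{22}^T+I-Y_2Y_2^T=0.$$

Suppose they have a solution with $Y_1=I$ and $Y_3>0$. Then $J_{22}-Y_2J_{12}$ is Hurwitz, by the Lyapunov theorem with the matrix $Y_3$. The Jacobian of the three equations reduces to the Lyapunov operator of this Hurwitz matrix, so it is invertible. The solution thus continues to small $\varepsilon>0$. It gives $\mathsf P>0$, which is therefore the stabilizing solution.

For sensor 2, identity (22) provides $Y_3=\Lambda$ and $Y_2=\mathbf 1$. For sensor 1, take $Y_3=1/\|a\|$ and $Y_2=-\hat a^T$. In the original coordinate order, as $\varepsilon\to0$,
$$\mathsf P_1S_1\to\begin{bmatrix}0&-\hat a^T\\0&I\end{bmatrix},\qquad \mathsf P_2S_2\to g\begin{bmatrix}1&0\\\mathbf 1&0\end{bmatrix}.$$

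*Network error.* With $\beta=(1-\tau)g$,
$$\mathsf A\to\mathsf A_0=\begin{bmatrix}-\beta&\tau\hat a^T\\-\beta\mathbf 1&-\tau I\end{bmatrix}.$$
The pair $(\xi,\hat a^Tu)$ evolves autonomously, with characteristic polynomial
$$z^2+(\beta+\tau)z+\beta\tau(1+s).$$
Any remaining eigenvalues equal $-\tau$, so $\mathsf A_0$ is Hurwitz.

Drive this system by unit white noise. The second-order variance formula gives
$$\operatorname{var}\xi=\frac1{2(\beta+\tau)}+\frac{\tau}{\beta(\beta+\tau)(1+s)}.$$
The vector $u$ is a fixed stable filter of the noise and of $\beta\xi\mathbf 1$. Its variance stays bounded as $g\to0$. Consequently,
$$\int_0^\infty\|e^{t\mathsf A_0}\|_F^2\,dt=\frac{1+o(1)}{(1-\tau)g(1+s)}\qquad(g\to0).$$

*Reference error.* Since $\bar S>0$, as $\varepsilon\to0$ we have
$$\operatorname{tr}\mathsf P(\bar S)\to\operatorname{tr}\bar S^{-1/2}=\frac1{g\sqrt{1-\tau}}+\frac m{\sqrt\tau}.$$
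The ratio of the reference error to the network error thus tends to $\sqrt{1-\tau}\,(1+s)$ as $g\to0$.

Fix any target below $1+\sqrt m$. Choose the $p_j$ near one and $\tau$ small and rational. Then choose $g$, $\varepsilon$ and $\eta>0$ small, in that order. Stabilizing Riccati solutions are continuous in $\eta$, and now Assumption 3 holds. Finally take $N$ large with $\tau N$ an integer, noting that $\mathsf D=O(1/N)$. By (19), the gain exceeds the target for all small $h$.

The three constructions are collected in the following statement.

**Theorem 4.**

1. *In every dimension, both bounds in (15) are sharp over the class of Theorem 1. With $L=1$, the filtered gain can be arbitrarily close to 2 under either selection scheme.*
2. *For equal sensors and stable $F$, the gains have no bound independent of $M$ and $N$ if $\|F\|\le1$ is relaxed to $\|F\|\le r$ for any $r>1$. The same is true if $Q$ is not required to be isotropic.*
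3. *For $M\ge2$ and every $L\ge1$, the supremum of $\lim_{h\to0}\mathrm{MSD}_0(\bar S)/\mathrm{MSD}$ over the class of Theorem 3 lies between $1+\sqrt{M-1}$ and $2\sqrt M$. Two sensor types suffice for the lower value.*

## V. Conclusion

For stable contractive dynamics with isotropic noise, equal sensors running the PDKF can gain at most 3 dB in predicted MSD. They gain little more in filtered MSD when the noncooperative error is large compared with one step of state noise. No choice of weights, topology or data-independent selection changes this. In the small-step regime one shared entry already approaches the ceiling, so a small loss from partial diffusion there coexists with a small benefit from full diffusion. Unequal sensors raise the small-step ceiling, relative to their average, to order $\sqrt M$ and no further. Going beyond these limits requires changing the filter itself, for example its gains.

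Two questions remain open. The constant for unequal sensors is determined only within a factor of two, and Theorem 3 is proved only in the limit $h\to0$.
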